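# Logit Assortment Optimization Over Time Is NP-Hard, and Strongly So When Every Product Must Be Introduced

Claude

*Autonomous unpublished manuscript*

## Abstract

In assortment optimization over time, a firm adds at most one product per period, never withdraws a product, and maximizes its total expected revenue. We determine the complexity of this problem under the multinomial logit model. It is NP-hard even when all periods have equal weight, and it has a fully polynomial-time approximation scheme (FPTAS) for arbitrary nonnegative weights. If the firm must add a product in every period until all products are on offer, the problem becomes strongly NP-hard, again with equal weights. This version is the display optimization problem of Aouad and Segev, so their approximation scheme cannot be improved to an FPTAS unless P = NP. Under the nested logit model with an unbounded number of nests, the original equal-weight problem is already strongly NP-hard.

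## 1 Introduction

A firm that can launch only one product at a time has to decide both what to sell and in which order. A popular, inexpensive product earns revenue at once, but it goes on drawing customers away from the more expensive products that follow it. Davis, Topaloglu and Williamson [5] formalized this tradeoff as *assortment optimization over time*. They gave a 1/2-approximation algorithm for monotone choice models in which the best assortment of a given capacity can be found efficiently. Their two examples are the multinomial logit (MNL) and nested logit models. They also proved NP-hardness, but for a coverage model in which the single-period problem is already hard. This leaves open whether sequencing is a source of difficulty in itself, and how well the problem can be solved in the two logit models.

The single-period problems are well understood. Talluri and van Ryzin [15] solve the uncapacitated MNL problem, and Rusmevichientong et al. [14] solve it with a cardinality constraint. Feldman and Topaloglu [9] handle that constraint for the nested logit model. The problem over time has mostly been studied as product ranking, where period $t$ stands for the customers who look at the first $t$ positions of a list. Gallego et al. [10] show NP-hardness under MNL when the weights of the positions are part of the input, and give a $6/\pi^2$-approximation for a broad class of weights. Aouad and Segev [1] give a polynomial-time approximation scheme (PTAS) under MNL for arbitrary weights, in a model where no position may be left empty. El Housni and Udwani [7] treat general browsing patterns and remark that this requirement makes the problem more challenging. Asadpour et al. [2] study submodular objectives. An FPTAS has been ruled out for other MNL problems with several assortments, such as sequential offerings [8] and visibility constraints combined with capacities [4]. To our knowledge, the published literature leaves open both the complexity of the equal-weight problem of [5] and the existence of an FPTAS for the problem of [1].

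We settle both questions. Under MNL, the equal-weight problem is NP-hard (Theorem 4.2). If every product must be introduced, it is strongly NP-hard (Theorem 4.4), so the problem of [1] has no FPTAS unless P = NP, even for uniformly distributed attention spans. The obligation to introduce every product is what causes this: without it, there is an FPTAS and a pseudo-polynomial exact algorithm for arbitrary weights (Theorem 3.3). Under the nested logit model, the equal-weight problem is strongly NP-hard even without that obligation (Theorem 4.3).

Equal weights are the main obstacle in the reductions, because no period can be switched off. We therefore use nearly identical products, cancel their first-order differences through their prices, and encode the hard problem in the remaining terms.

§2 defines the two versions of the problem. §3 gives the approximation scheme. §4 proves the three hardness results.

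## 2 Preliminaries

Let $I=\{1,\dots,n\}$ be the set of products. Product $j$ has a price $r_j>0$ and a preference weight $v_j>0$, and the no-purchase option has weight $v_0>0$. All data are rational. Put $a_j=r_jv_j$, and write $a(S)=\sum_{j\in S}a_j$, and likewise for other quantities. Under MNL, the expected revenue of an assortment $S$ is
$$R(S)=\frac{a(S)}{v_0+v(S)}.$$

We are given period weights $w_1,\dots,w_T\ge0$ and seek $S_1\subseteq\dots\subseteq S_T$ maximizing $\sum_t w_tR(S_t)$. In the *optional* problem we require $|S_t|\le t$. In the *mandatory* problem $T=n$ and we require $|S_t|=t$. By *equal weights* we mean $w_t=1$ for all $t$. The problem of [5] is the optional problem with equal weights, and the problem of [1] is the mandatory problem.

We write OPT for the optimal value and $\rho_t=R(S_t)$, with $\rho_0=0$. A *list* is a solution that introduces one product in each of an initial run of periods and none afterwards.

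As in [14], associate with product $j$ the line $\ell_j(z)=a_j-zv_j$. For any sets $S,S'$ and $z=R(S)$,
$$R(S')-R(S)=\frac{\sum_{j\in S'\setminus S}\ell_j(z)-\sum_{j\in S\setminus S'}\ell_j(z)}{v_0+v(S')}.\tag{1}$$

**Observation 2.1** *Consider an optimal solution of either problem under MNL, with all $w_t>0$. Suppose that $i$ is introduced in period $s$ and $j$ in period $u>s$, where $u=T+1$ if $j$ is never introduced. Then $\ell_i(\rho_t)\ge\ell_j(\rho_t)$ for some $t$ with $s\le t<u$.*

Otherwise, by (1), exchanging $i$ and $j$ would improve every period that it affects.

## 3 Algorithm

In this section we give an FPTAS for the optional problem under MNL. The product of largest preference weight splits the others into those before it and those after it, and we show that at most $n$ splits need to be considered. The approach is modeled on Lawler's decomposition for total tardiness scheduling [12, 13]. Discretizing the numerator and denominator of the revenue is standard; see, for example, [6].

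**Lemma 3.1** *The optional problem has an optimal solution that is a list, of some length $m$, with $\rho_0<\rho_1<\dots<\rho_m$.*

**Proof:** Take an optimal solution with $|S_T|$ smallest. We claim that every product $j$ introduced in a period $s$ has $r_j>\rho_s$. If not, take a counterexample with $s$ largest. By (1), $\rho_s\le\rho_{s+1}\le\dots\le\rho_T$. Hence $r_j\le\rho_t$ for all $t\ge s$, and deleting $j$ lowers no period's revenue. This contradicts the choice of the solution.

Order the products of $S_T$ by period of introduction. A prefix $P$ with $S_{s-1}\subseteq P\subsetneq S_s$ has $R(P)<\rho_s$ by (1), and the next product has price above $\rho_s$. So revenue strictly increases along the prefixes. The prefix of length $\min(t,|S_T|)$ contains $S_t$, and offering it in period $t$ gives the required list. ∎

Index the products so that $v_1\ge\dots\ge v_n$. We may assume that the list in Lemma 3.1 uses identical products in order of index. For a product $q$ and a real number $z$, call
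$$B(q,z)=\{j>q:\ell_j(z)>\ell_q(z)\}$$
a *cut* of $q$. These sets grow with $z$. Thus $q$ has at most $n$ cuts, and they can be found from the crossing points of the lines.

**Lemma 3.2** *Suppose that all $w_t>0$ and that the list above introduces $q$ in period $s$. Then a product $j>q$ precedes $q$ if and only if $j\in B(q,\rho_s)$.*

**Proof:** If $j$ and $q$ are identical, both statements are false. Otherwise $\Delta=\ell_j-\ell_q$ is strictly increasing or is a nonzero constant. If $j$ precedes $q$, Observation 2.1 gives $\Delta(\rho_t)\ge0$ for some $t<s$, so $\Delta(\rho_s)>0$. If it does not, then $\Delta(\rho_t)\le0$ for some $t\ge s$, so $\Delta(\rho_s)\le0$. ∎

Let $\mathcal J$ consist of the sets $(B'\setminus B)\cap\{k,\dots,n\}$, where each of $B,B'$ is a cut, $\emptyset$ or $I$. There are $O(n^5)$ such sets.

A state of our dynamic program is a tuple $(J,t,A,V)$. It records that $t$ products have been introduced, that their revenue has numerator $A$ and denominator $V$, and that the set $J\in\mathcal J$ is to be handled next. The value $f$ of a state is the revenue from introducing all of $J$ in the next $|J|$ periods. The value $g$ is the revenue through period $T$ when products of $J$ may also be discarded.

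Formally, $f(\emptyset,t,A,V)=0$ and $g(\emptyset,t,A,V)=(A/V)\sum_{u>t}w_u$. For $J\ne\emptyset$, let $q=\min J$. For a cut $B$ of $q$, put
$$J_1=J\cap B,\qquad J_2=J\setminus(B\cup\{q\}),\qquad s=t+|J_1|+1,$$
$$A'=A+a(J_1)+a_q,\qquad V'=V+v(J_1)+v_q.$$
The cut is allowed if $J_1,J_2\in\mathcal J$ and $s\le T$. Then
$$f(J,t,A,V)=\max_B\Big\{f(J_1,t,A,V)+w_s\frac{A'}{V'}+f(J_2,s,A',V')\Big\},$$
$$g(J,t,A,V)=\max\Big\{g(J\setminus\{q\},t,A,V),\ \max_B\Big\{f(J_1,t,A,V)+w_s\frac{A'}{V'}+g(J_2,s,A',V')\Big\}\Big\}.$$
Here $B$ ranges over allowed cuts, and an empty maximum is $-\infty$.

**Theorem 3.3** *Under MNL with arbitrary nonnegative period weights, the optional problem has an FPTAS. For integer prices and preference weights, it can be solved exactly in pseudo-polynomial time.*

**Proof:** We first show that $g(I,0,0,v_0)=\mathrm{OPT}$. Any complete set of choices in the recursion describes a feasible list and evaluates it correctly. It remains to show that some optimal list arises. We may assume all $w_t>0$, since the finitely many lists that arise do not depend on $w$, and we can pass to a limit.

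Take the list of Lemma 3.2, of length $m$. For $1\le t\le m$, let $B_t=B(q,\rho_t)$, where $q$ is the product in position $t$. Let $B_0=\emptyset$ and $B_{m+1}=I$, and regard the unused products as lying between positions $m$ and $m+1$. At each state, discard $q=\min J$ if it is unused. Otherwise split with $B_s$, where $s$ is the position of $q$.

By induction and Lemma 3.2, each set $J$ that we meet consists of the products of index at least $k$ lying strictly between two positions $t<u$. It includes every used product between these positions, and $k$ exceeds the indices of the products in positions $t$ and $u$, where these exist. Indeed, this holds at the start with $k=1$, and each step preserves it with $k=q+1$. Lemma 3.2 now gives $J=(B_u\setminus B_t)\cap\{k,\dots,n\}\in\mathcal J$. So all our splits are allowed, and they reproduce the list.

With integer data there are at most $(a(I)+1)(v(I)+1)$ pairs $(A,V)$, which gives the exact algorithm.

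For the FPTAS, let $\delta=\epsilon/(2n)$. Round each $A'$ down to the form $(1+\delta)^i\min_ja_j$, and each $V'$ up to the form $(1+\delta)^iv_0$, with $i$ a nonnegative integer. The numbers attached to a prefix of length $t$ have been rounded at most $t$ times. Hence the computed value of any list is at most its true value, and at least $(1+\delta)^{-2n}\ge1-\epsilon$ times that value. The number of reachable states is polynomial in the input length and $1/\epsilon$. ∎

## 4 Hardness

All instances in this section have equal weights. We reduce from Partition and unweighted Max Cut, which are NP-complete, and from 3-Partition, which is strongly NP-complete [11]. Constants in asymptotic notation are absolute, and we assume that the source instance exceeds a suitable constant size.

We specify a product by $v_j$ and its *excess* $e_j=a_j-v_j$. Then $r_j=1+e_j/v_j$, and
$$R(S)=1+\frac{e(S)-v_0}{v_0+v(S)},\qquad \ell_j(z)=e_j-(z-1)v_j.\tag{2}$$

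We begin with a family of instances whose objective is essentially a quadratic form. Let $v_0=T$. For $1\le s\le T$, let $\phi_s$ be the average of $T/(T+t)$ over $s\le t\le T$, taken with weights $1/(T+t)$. Define
$$\bar v_s=1+T^{-7}\phi_s,\qquad \bar e_s=-\tfrac12T^{-7}\phi_s^2,\qquad \bar V_t=T+\sum_{s\le t}\bar v_s,\qquad g_t=\frac{T-\sum_{s\le t}\bar e_s}{\bar V_t},$$
$$\theta_s=\frac{\sum_{t\ge s}g_t/\bar V_t}{\sum_{t\ge s}1/\bar V_t},\qquad \alpha_s=T\sum_{t\ge s}\frac{g_t}{\bar V_t^2},\qquad \beta_s=T\sum_{t\ge s}\frac1{\bar V_t^2}.$$
Let $F_0=\sum_t(1-g_t)$, and let $M$ be the symmetric matrix with
$$M_{ik}=\alpha_k-\tfrac12(\theta_i+\theta_k)\beta_k\qquad(i\le k).\tag{3}$$
All these numbers are rational and computable in time polynomial in $T$.

Fix $0<\xi\le T^{-14}$. For $|y|\le1$, let $[s,y]$ be a product of *type* $s$ with preference weight $\bar v_s+\xi y$ and excess $\bar e_s-\xi\theta_sy$. A solution is *aligned* if it introduces a product $[s,y_s]$ in every period $s$.

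**Lemma 4.1** *For large $T$, in any MNL instance made of such products, every aligned solution is better than every solution that is not aligned. An aligned solution has value*
$$F_0-\frac{\xi^2}{T}\Big(y^{\top}My+O(T^2\xi)\Big).\tag{4}$$

**Proof:** By (2), $R(S)=1-T/(T+|S|)+O(T^{-7})$. So a solution with $|S_t|<t$ for some $t$ loses at least $1/(4T)-O(T^{-6})$ against any aligned solution.

Now consider a solution that introduces a product of type $\sigma(s)$ in each period $s$. Expanding (2) to first order, its value is a constant plus
$$T^{-7}\sum_s\Big(\sum_{t\ge s}\frac1{T+t}\Big)\Big(\phi_s\phi_{\sigma(s)}-\tfrac12\phi_{\sigma(s)}^2\Big)+O(T^{-13}).$$
The last factor equals $\frac12\phi_s^2-\frac12(\phi_s-\phi_{\sigma(s)})^2$. In the average defining $\phi_s$, the term $t=s$ has at least a $1/T$ share of the weight and exceeds every other term by at least $1/(4T)$. Thus $\phi_s-\phi_{s+1}\ge1/(4T^2)$. Each $s$ with $\sigma(s)\ne s$ therefore costs at least $T^{-12}/64$, which proves the first claim.

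For an aligned solution, put $N_t=\sum_{s\le t}y_s$ and $Z_t=\sum_{s\le t}\theta_sy_s$. Then
$$1-\rho_t=\frac{g_t\bar V_t+\xi Z_t}{\bar V_t+\xi N_t}=g_t+\xi\,\frac{Z_t-g_tN_t}{\bar V_t}+\xi^2\,\frac{N_t(g_tN_t-Z_t)}{\bar V_t^2}+O(\xi^3).$$
When we sum over $t$, the linear terms cancel by the definition of $\theta_s$, and the quadratic terms give $\xi^2y^\top My/T$. ∎

We also need to know $M$ near the start of the horizon. Let $\mu_p(u)=\int_u^1(1+x)^{-p}\,dx$ and $\vartheta=\mu_2/\mu_1$. Comparing sums with integrals gives, for $u=s/T\le1/2$,
$$\theta_s=\vartheta(u)+O(1/T),\qquad\beta_s=\mu_2(u)+O(1/T),\qquad\alpha_s=\mu_3(u)+O(1/T).\tag{5}$$
At $u=0$ we have $\mu_2=\frac12$, $\mu_2'=-1$, $\mu_2''=2$, $\mu_3=\frac38$, $\mu_3'=-1$, and
$$\vartheta=\frac1{2\ln2}\approx0.7213,\qquad\vartheta'=\frac{\vartheta-1}{\ln2}\approx-0.4020,\qquad\vartheta''=\frac{2+2\vartheta'-\vartheta}{\ln2}\approx0.6847.$$
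Hence, for $u=i/T$ and $u'=k/T$ at most $1/2$,
$$M_{ik}=\kappa_0+\kappa_1(u+u')-\kappa_2|u-u'|+O(u^2+u'^2+1/T).\tag{6}$$
Here $\kappa_0=\frac38-\frac1{4\ln2}>0.014$ and $\kappa_2=\frac12(1-\vartheta(0))>0$. The value of the constant $\kappa_1$ will not matter.

Our first reduction is from Partition: given positive integers $c_1,\dots,c_m$, are there signs $\tau_b$ with $\sum_b\tau_bc_b=0$? Forms like (3) are relatives of the half-products of Badics and Boros [3], but here we cannot choose the matrix. Instead we make four periods act together as one sign.

**Theorem 4.2** *Under MNL with equal weights, it is NP-complete to decide whether the optional problem has a solution of at least a given value.*

**Proof:** Membership in NP is clear. Let $h=m^{-2}$ and $T=h^{-3}$. For $1\le b\le m$, *block* $b$ consists of the four periods $s=(5b+p)hT$ with $p\in\{0,1,2,4\}$. By (6), $M_{ik}=\kappa_0+o(1)$ on these periods as $m\to\infty$.

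Consider the $3\times4$ matrix whose columns are $(1,\theta_s,\beta_s)^\top$ for $s$ in block $b$. By (5) and Taylor's theorem, with all functions evaluated at $5bh$,
$$\begin{pmatrix}\theta_s\\\beta_s\end{pmatrix}=\begin{pmatrix}\vartheta\\\mu_2\end{pmatrix}+\begin{pmatrix}\vartheta'&\vartheta''\\\mu_2'&\mu_2''\end{pmatrix}\begin{pmatrix}hp\\h^2p^2/2\end{pmatrix}+O(h^3).$$
The determinant of the $2\times2$ matrix tends to $2\vartheta'(0)+\vartheta''(0)<-0.1$, uniformly in $b$. Invertible row operations therefore turn the columns into $(1,\ p+O(h^2),\ p^2+O(h))^\top$. So the matrix has rank three, and its kernel contains a rational vector
$$d^b=(-3,8,-6,1)+o(1).$$

Compute a rational vector $f^b$ that the matrix maps to $(0,-2c_b,c_b)^\top$. Let $U$ be the largest of all the numbers $c_b$ and $|f^b_s|$. Put $K_b=Um^{2(m+1-b)}$ and $x^b=K_bd^b+f^b$. Then
$$\sum_sx^b_s=0,\qquad\sum_s\theta_sx^b_s=-2c_b,\qquad\sum_s\beta_sx^b_s=c_b.$$
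Extend $x^b$ by zeros. By (3), any vector $y$ supported on a later block satisfies
$$(x^b)^\top My=c_b\sum_k\beta_ky_k.\tag{7}$$
In particular, $(x^b)^\top Mx^{b'}=c_bc_{b'}$ for $b\ne b'$.

Now minimize $y^\top My$ over vectors with $y_s=\pm x^b_s$ for $s$ in block $b$ and $y_s=0$ outside the blocks. We claim that a minimizer uses a single sign in each block. If not, let $b$ be the first block with mixed signs, and replace its entries by $x^b$.

No nonempty proper subset of $\{-3,8,-6,1\}$ sums to zero. So the terms internal to block $b$ fall from at least $(4\kappa_0-o(1))K_b^2$ to $o(K_b^2)$. Its interaction with each earlier block is $O(UK_b)$ by (7), and with each later block it is $O(K_bK_{b+1})$. These interactions total $O(K_b^2/m)$, both before and after the change. The replacement thus lowers the form, which proves the claim.

The minimum is therefore
$$C+\min_\tau\Big(\sum_b\tau_bc_b\Big)^2,\qquad\text{where } C=\sum_b\big((x^b)^\top Mx^b-c_b^2\big).$$
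Let $\Lambda=\max_{b,s}|x^b_s|$ and $\xi=T^{-14}\Lambda^{-2}$. Create the two products $[s,\pm x^b_s/\Lambda]$ for each period $s$ of each block $b$, and the product $[s,0]$ for every other period. All numbers have polynomial length. The error term in (4) is $o(\Lambda^{-2})$. Hence the Partition instance has a solution if and only if
$$\mathrm{OPT}\ge F_0-\frac{\xi^2(C+1/2)}{T\Lambda^2}.\qquad∎$$

The same instances give a stronger conclusion for the nested logit model. There the products are partitioned into nests, and product $j$ has a weight $u_j>0$. The attraction of a nest is the total weight of its offered products raised to a power $\gamma$. A customer picks a nest, or the no-purchase option of attraction $v_0$, in proportion to attraction. She then picks an offered product of that nest in proportion to $u_j$.

**Theorem 4.3** *Under the nested logit model with $\gamma=1/2$ and the number of nests part of the input, the optional problem with equal weights is strongly NP-hard. It has no FPTAS unless P = NP.*

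**Proof:** In 3-Partition we are given positive integers $c_1,\dots,c_{3m}\le H$, in unary, with sum $mH$. We must decide whether they can be divided into triples of sum $H$. Let $Q=(mH)^5$, $T=Q^2$ and $\xi=T^{-14}$. For $1\le b\le m$, block $b$ consists of the periods $bQ,bQ+1,bQ+2$.

For each $j$, create a nest containing a product $[s,c_j/H-1/3]$ for every period $s$ of every block. For every other period $s$, create a nest containing only $[s,0]$. Give each product the square of its MNL preference weight. Assortments with at most one product per nest then have exactly their MNL revenue.

An assortment with $n_i$ products from nest $i$ has revenue $1-T/(T+\sum_i\sqrt{n_i})+O(T^{-7})$. Since $\sqrt{n_i}\le n_i-1/2$ for $n_i\ge2$, using a nest twice loses $\Omega(1/T)$ against an aligned solution that does not. Together with Lemma 4.1, this shows that every optimal solution is aligned and uses each nest once. Such solutions correspond to the assignments of the $3m$ integers to the $3m$ block periods.

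Let $Y_b$ be the sum of $y_s$ over block $b$. It is a multiple of $1/H$, and it is zero exactly when the triple in block $b$ sums to $H$. Since $\sum_bY_b=0$, the first two terms of (6) contribute nothing, and
$$y^\top My=-\frac{\kappa_2}Q\sum_{b,b'}|b-b'|Y_bY_{b'}+O\Big(\frac{m^4}{Q^2}\Big)=\frac{2\kappa_2}Q\sum_{l=1}^{m-1}(Y_1+\dots+Y_l)^2+O\Big(\frac{m^4}{Q^2}\Big).$$
The main term is zero for a valid partition and at least $2\kappa_2/(QH^2)$ otherwise. By (4), the optimal values in the two cases are separated by at least $T^{-30}$. As $\mathrm{OPT}=O(T)$, an FPTAS would distinguish them.

All prices and product weights lie in $[1/2,2]$. Rounding them to multiples of $T^{-32}$ changes every solution's value by $O(T^{-31})$, which gives strong NP-hardness. ∎

We turn to the mandatory problem under MNL. Our reduction is from Max Cut. The products introduced first will choose a side for each vertex. The products passed over must be introduced at the end, and the revenue from ordering them will count the cut edges.

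**Theorem 4.4** *Under MNL with equal weights, the mandatory problem is strongly NP-hard, and it is NP-hard to approximate within a factor $1-n^{-2}$. In particular, it has no FPTAS unless P = NP.*

**Proof:** Take a simple graph with $m$ edges and no isolated vertices. Form a sequence of *slots* $1,\dots,K$ by concatenating one block per vertex. The block of vertex $b$ has an *edge slot* for each incident edge, then one *balancing slot*, then $81m^3$ *padding slots*.

Choose pairwise disjoint intervals with integer endpoints in $[1,6m]$: an interval $[z_{bb'},z_{bb'}+1]$ for each edge $bb'$, and an interval $[z_b,z_b+\deg b]$ for each vertex $b$. Each slot $s$ has one or two *slot products*, which carry integer labels.

- A slot of edge $bb'$ has products $(s,x)$, $x\in\{0,1\}$, with labels $z_{bb'}+x$.
- The balancing slot of $b$ has products $(s,x)$, $x\in\{0,1\}$, with labels $z_b+(1-x)\deg b$.
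- A padding slot has one product $(s,0)$, with label $1$.

There are at most $2K$ slot products, and labels are at most $K$. Write $s_j$ and $k_j$ for the slot and label of product $j$. Add $N=K^{24}$ *fillers*, with $s_j=K+1$ and $k_j=0$. Slot products and fillers are called *ordinary*. Set $v_0=K$ and $\eta=K^{-20}$, and give each ordinary product
$$v_j=1+K^{-3}(K+1-s_j)+K^{-7}k_j,\qquad e_j=-\eta k_j+\lambda_j/\Gamma.$$
The *bonuses* $\lambda_j\in[-1,1]$ are chosen in Step 4, and they are zero for fillers. Finally, add $L=K^{70}$ identical *premium* products with $v_j=K/L$, $e_j=E/L$ and label $0$.

To define $\Gamma$ and $E$, let $\bar X=\{(s,0):1\le s\le K\}$ and $W_i=K+v(\bar X)+iK/L$ for $1\le i\le L$. Then $2K\le W_i\le4K$. Let $\bar u$ be the average of $i/L$ with weights $W_i^{-2}$, and put
$$\Gamma=\sum_i1/W_i,\qquad E=K/\bar u.$$
The weights $W_i^{-2}$ decrease and are within a factor $9/4$ of each other. Hence $2/9\le\bar u\le2/3$ and $3K/2\le E\le5K$. Since $\Gamma\ge L/(4K)$, slot products have negative excess, and the ordinary products have total absolute excess $O(K^{-18})$. All prices lie in $(0,6]$, and the premium price is the highest.

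*Step 1: the shape of an optimal list.* Let the last premium product of an optimal list be in position $l$. Then $\rho_l>\rho_{l-1}$. If $\rho_{t+1}>\rho_t$ but $\rho_t\le\rho_{t-1}$, the products $i,j$ in positions $t,t+1$ have $\ell_i(\rho_t)\le0<\ell_j(\rho_t)$, contrary to Observation 2.1. Hence $\rho_0<\dots<\rho_l$. (Unimodality of this kind is also used in [1].)

Suppose that an ordinary product in position $s$ lies between two premium products. Let $\Delta$ be the premium line minus its line, which is strictly increasing. Observation 2.1 gives $\Delta(\rho_t)\ge0\ge\Delta(\rho_{t'})$ for some $t<s\le t'<l$, a contradiction. So the premium products are consecutive.

From position $l$ on we have $\rho_t>1$ by (2). For $z>1$, a filler's line is strictly above the line of every slot product. By Observation 2.1, the list therefore consists of a set $X$ of ordinary products, then all premium products, then the remaining fillers, then the remaining slot products.

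*Step 2: the total preference weight of $X$.* Let $\delta=v(X)-v(\bar X)$ and $W^\circ=K+v(\bar X)+\bar uK$. Put $b_i=iE/L-K=(E/K)(W_i-W^\circ)$. The premium periods earn
$$L+\sum_i\frac{b_i+e(X)}{W_i+\delta}.$$
We have $\sum_ib_i/W_i^2=0$ by the choice of $\bar u$, and
$$\frac1{W_i+\delta}-\frac1{W_i}=\frac1{W_i^2}\Big(-\delta+\frac{\delta^2}{W^\circ+\delta}-\frac{\delta^2(W_i-W^\circ)}{(W_i+\delta)(W^\circ+\delta)}\Big).$$
Since $\sum_i(W_i-W^\circ)^2\ge LK^2/16$, it follows that
$$\sum_i\frac{b_i}{W_i}-\sum_i\frac{b_i}{W_i+\delta}=\frac EK\sum_i\frac{\delta^2(W_i-W^\circ)^2}{W_i^2(W_i+\delta)(W^\circ+\delta)}\ge\frac{L\,\delta^2}{256(4K+|\delta|)^2}.$$
If $\delta\ne0$, then $|\delta|\ge K^{-7}$ and this loss is $\Omega(LK^{-16})$. The terms in $e(X)$ total $O(LK^{-19})$, and all other periods earn $O(N)$. A list with $X=\bar X$ would then be better. Hence $\delta=0$.

Taking integer parts in $v(X)=v(\bar X)$ gives $|X|=K$. Reducing $K^7v(X)$ modulo $K^4$ gives $k(X)=k(\bar X)$. Call a list *regular* if it has the shape in Step 1 and $v(X)=v(\bar X)$. Every optimal list is regular.

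*Step 3: the value of a regular list.* Put $V=K+v(I)$ and $Y_t=K+v(S_t)$, and define
$$P=-\sum_{t=1}^K\frac{K+\eta k(S_t)}{Y_t},\qquad Z=\sum_{t=n-2K+1}^nk(I\setminus S_t).$$
We claim that every regular list has value
$$C+P+\lambda(X)+\frac\eta VZ+O(K^{-45}),\tag{8}$$
where $C$ does not depend on the list.

The premium periods earn a constant plus $\Gamma e(X)$, which is a constant plus $\lambda(X)$. In the other periods we may omit the terms $\lambda_j/\Gamma$, at a total error of $O(NK/L)=O(K^{-45})$. The first $K$ periods then earn $K+P$. Between the premium periods and the last $2K$ periods, only fillers are added, so these periods earn a constant. In each of the last $2K$ periods, the numerator in (2) is a constant plus $\eta k(I\setminus S_t)$ and has size $O(K)$. The denominator is $V-O(K)$, and replacing it by $V$ causes a total error of $O(K^3/N^2)=O(K^{-45})$. This proves (8).

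Note that $\eta/V=\Theta(K^{-44})$ and $\eta Z/V=O(K^{-41})$.

*Step 4: the bonuses.* Call a regular list *aligned* if it has a product $(t,x_t)$ in each position $t\le K$. Call it *consistent* if, in addition, $x_t$ takes a single value $\chi_b$ on the edge and balancing slots of each block $b$. Switching a whole block from 0 to 1 preserves its total label and its total preference weight. So every 0–1 vector $\chi$ comes from a consistent list.

Let $\bar Y_t=K+\sum_{s\le t}v_{(s,0)}$. For $t\le K$, both $Y_t$ and $\bar Y_t$ lie in $[K,3K]$. For $1\le s\le K+1$ and ordinary $j$, define
$$\omega_s=\sum_{u=s}^K\frac K{\bar Y_u^2},\qquad p_s=-\sum_{u=s}^K\frac{\omega_u+\omega_{u+1}}2,\qquad\lambda'_j=K^{-3}p_{s_j}-K^{-7}\omega_{s_j}k_j.$$
We have $0\le\omega_s\le1$, and $\omega_s-\omega_{s+1}\ge1/(9K)$ for $s\le K$. Hence, for each $t\le K$, the function $s\mapsto p_s-\omega_ts$ is largest at $s=t$, by a margin of at least $1/(18K)$.

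Let $s(t)$ and $k(t)$ be the slot and label of the product in position $t$. The identity
$$-\frac1Y=-\frac1{\bar Y}+\frac{Y-\bar Y}{\bar Y^2}-\frac{(Y-\bar Y)^2}{Y\bar Y^2}$$
shows that $P+\lambda'(X)$ equals a constant plus
$$\sum_{t=1}^K\Big(K^{-3}\big(p_{s(t)}-\omega_ts(t)\big)+K^{-7}(\omega_t-\omega_{s(t)})k(t)\Big)-Q+O(K^{-18}),$$
where
$$Q=\sum_{t=1}^K\frac{K(Y_t-\bar Y_t)^2}{Y_t\bar Y_t^2}\ge0.$$
Let $\bar P$ be the value of $P+\lambda'(X)$ for $\chi=0$. A regular list that is not aligned has $P+\lambda'(X)\le\bar P-K^{-5}$. An aligned list has $P+\lambda'(X)=\bar P-Q+O(K^{-18})$.

In an aligned list, $Y_t-\bar Y_t=K^{-7}D_t$, where the integer $D_t$ is the change in $k(S_t)$ relative to $\chi=0$. The $t$-th term of $Q$ lies between $K^{-16}D_t^2/27$ and $K^{-16}D_t^2$. There are two cases.

- *The list is not consistent.* Across block $b$, the number $D_t$ changes by the sum of $x_t$ over the edge slots, minus $\deg b$ times the value of $x_t$ in the balancing slot. This change is zero only if all these values agree. So $D_t\ne0$ on all padding slots of the first inconsistent block, and $Q\ge3m^3K^{-16}$.
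- *The list is consistent.* Then $D_t=0$ except at the $2m$ edge slots, where $|D_t|\le m$. So $Q\le2m^3K^{-16}$.

In a consistent list, $Y_t$ and $k(S_t)$ depend only on the value $\chi_b$ of the block containing $t$. Hence there are computable rationals $q_b$ such that, exactly,
$$P+\lambda'(X)=\bar P-\sum_bq_b\chi_b.$$
Taking $\chi$ to indicate the positive $q_b$, and then the negative $q_b$, gives $\sum_b|q_b|\le2m^3K^{-16}+O(K^{-18})$.

Next we maximize $Z$ for a given $\chi$. One product is left over from each edge or balancing slot, and the total label of these products is fixed. Up to a constant, $Z$ is the sum, over pairs of leftover products, of the label of the later one. This is largest when labels are nondecreasing, and then each pair contributes its larger label.

If the two labels come from different intervals, the larger is always the one from the higher interval, and it is an affine function of $\chi$. Otherwise the pair comes from the two slots of an edge $bb'$, and its larger label is
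$$z_{bb'}+1-\tfrac12(\chi_b+\chi_{b'})+\tfrac12|\chi_b-\chi_{b'}|.$$
So the best value of $Z$ is $c_0+\sum_bc_b\chi_b+\frac12\mathrm{cut}(\chi)$. The coefficients depend only on the graph and the intervals, and $\sum_b|c_b|=O(K^3)$.

We can now fix the bonuses. If $j=(s,1)$ and $s$ is the balancing slot of $b$, let
$$\lambda_j=\lambda'_j+q_b-\eta c_b/V.$$
Otherwise let $\lambda_j=\lambda'_j$. None of the quantities on the right depends on the bonuses. Also $|\lambda_j|\le1$, and fillers have bonus zero, as promised.

*Step 5: the cut.* By (8) and Step 4, consistent lists have value $C+\bar P+O(K^{-41})$. All other regular lists have value at most $C+\bar P-m^3K^{-16}+O(K^{-18})$. So every optimal list is consistent.

Let $\bar F$ be the value of the consistent list with $\chi=0$ and nondecreasing leftover labels, which we can compute. The bonuses cancel all terms linear in $\chi$, so
$$\mathrm{OPT}=\bar F+\frac\eta{2V}\max_\chi\mathrm{cut}(\chi)+O(K^{-45}).$$
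Since $\eta/V=\Theta(K^{-44})$, knowing OPT to within $O(K^{-45})$ determines the maximum cut.

The instance has $n=\Theta(K^{70})$ products and can be built in polynomial time. As $\mathrm{OPT}\le6n$, a $(1-n^{-2})$-approximation has additive error at most $6/n$, which is small enough. Finally, all preference weights are multiples of $K^{-69}$, and rounding the prices to multiples of $n^{-2}$ changes every list's value by at most $1/n$. After scaling, all data are polynomially bounded integers, so the problem is strongly NP-hard. ∎

The last reduction shows why the two versions differ. In the optional problem, a product that is passed over can be forgotten, and the rest are organized by the single recursion of Lemma 3.2. In the mandatory problem, that product returns after revenue has peaked. In our instances the early products are ordered by preference weight and the late products by excess. One selection has to suit both orders, and the interaction between the two orders can represent an arbitrary graph.
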